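# Worst-case Expectations over Nonnegative Polynomial Densities Are EXP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributionally robust polynomial optimization in which the uncertainty set is a ball of polynomial densities on the cube $[-1,1]^n$ and the dimension $n$ is part of the input. If the densities may take negative values, the worst-case expected loss has a closed form. We show that requiring them to be nonnegative makes this expectation EXP-complete to approximate. The result holds for densities of degree two in each coordinate, losses of constant degree, any fixed radius in the Lebesgue $L_2$-norm, and inverse-polynomial accuracy. Hence no deterministic polynomial-time algorithm exists, without any complexity assumption. We also prove EXP-completeness for densities of bounded total degree, when that degree is part of the input and exponential accuracy is required. The main step is a Cook–Levin theorem for no-signaling correlations, obtained by making the proof system of Kalai, Raz and Rothblum locally checkable.

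## 1 Introduction

A decision-maker who has estimated a probability density will often want protection against every density close to the estimate. Polynomial densities are a natural model for this purpose. They arise from orthogonal series estimators, they exclude Dirac measures, and they combine well with polynomial losses. Mevissen, Ragnoli and Yu [1] showed that, with a ball of such densities, the robust counterpart of a polynomial optimization problem is another polynomial optimization problem. They concluded that this form of robustness does not increase computational complexity.

Their ball, however, contains polynomials that take negative values. They point out that nonnegativity can be imposed, which leads to a generalized problem of moments, and that dropping such constraints trades conservatism against computation. We ask how large this trade-off is.

We show that nonnegativity turns a closed formula into an EXP-complete problem. Nominal polynomial optimization lies in PSPACE, and its intractability rests on conjectures. In contrast, evaluating a single decision against nonnegative densities of degree two in each coordinate provably cannot be done in time $2^{s^c}$, where $s$ is the input length and $c>0$ is a constant. The difficulty comes from combining nonnegativity with a degree bound. Without the degree bound and the ball, the same question is in NP.

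Section 2 defines the problem, and Section 3 reviews related work. Section 4 treats densities of bounded degree in each coordinate. Section 5 treats bounded total degree, which is the model of [1], and balls of small radius. Section 6 states the underlying theorem on no-signaling correlations.

## 2 Problem statement

Let $S=[-1,1]^n$, and let $\mathcal V$ be one of two spaces of polynomials in $z\in\mathbb R^n$:

- $\mathcal T_k$, the polynomials of degree at most $k$ in each coordinate;
- $\mathbb R[z]_d$, the polynomials of total degree at most $d$.

These are the two usual truncations of a Legendre series. Given a center $\widehat f$ and a radius $\varepsilon>0$, define

$$\mathfrak D^+=\Big\{f\in\mathcal V:\ f\ge 0\text{ on }S,\ \int_S f=1,\ \|f-\widehat f\|_2\le\varepsilon\Big\}.$$

As in [1], the norm refers to Lebesgue measure. The center is the uniform density $2^{-n}$ unless stated otherwise. The robust problem is

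$$(\mathrm{DRO})\qquad\min_{x\in X}W(h(x,\cdot)),\qquad W(h)=\sup_{f\in\mathfrak D^+}\int_S h(z)f(z)\,\mathrm dz .$$

Our lower bounds hold even when $X$ is a single point. We therefore drop $x$ and study the following promise problem.

> **EVAL.** Given a loss $h\in\mathbb Z[z]$, decide whether $W(h)\ge1$ or $W(h)\le0$.

Computing $W(h)$ with error below $1/2$ solves EVAL. The loss is given as a list of monomials. The numbers $n$ and $d$ and all exponents are written in unary. We write $|h|_1$ for the sum of the absolute values of the coefficients. Relative to $|h|_1$, unary coefficients correspond to inverse-polynomial accuracy, and binary coefficients to exponential accuracy. A loss is *$\kappa$-local* if each monomial involves at most $\kappa$ variables.

EXP is the class of problems decidable in deterministic time $2^{\mathrm{poly}(s)}$. Hardness always refers to polynomial-time many-one reductions.

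**Example 2.1** (Signed densities). Remove the condition $f\ge0$, as in [1]. By Cauchy–Schwarz, the worst-case expectation is $\int h\widehat f+\varepsilon\|\Pi h\|_2$, where $\Pi$ projects orthogonally onto the polynomials in $\mathcal V$ with zero integral. For fixed $\kappa$, a $\kappa$-local loss has polynomially many nonzero Legendre coefficients. This version of EVAL is therefore solvable in polynomial time.

## 3 Our contribution in context

De Klerk, Kuhn and Postek [2] continued the study of polynomial densities, using sums of squares to ensure nonnegativity, as in Lasserre's hierarchy of upper bounds [3]. Semidefinite relaxations are also available for moment-based [4] and Wasserstein [5] uncertainty sets. Recent work gives optimal degree bounds for sum-of-squares certificates [6]. Such bounds concern particular hierarchies, whereas ours concern all deterministic algorithms. Worst-case problems with moment constraints are known to be NP-hard [7]. We know of no earlier unconditional lower bound for the polynomial-density model.

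Our proof uses the complexity of correlations. Optimizing a sum of few-party terms is NP-complete for classical correlations [8] and QMA-complete for quantum states [9, 10]. For no-signaling correlations, the closest work is that of Kalai, Raz and Rothblum [11]. They characterize EXP by proofs in which a verifier jointly examines the answers of polynomially many provers. We use their theorem. Our contribution is to replace their verifier by polynomially many tests, each involving a constant number of binary parties, and then to realize these tests by a polynomial loss. EXP-completeness is also known for local consistency in constraint satisfaction [12] and for resolution width [13]. Those results concern sets of partial assignments and do not supply the consistent probability distributions needed here.

Several ingredients are borrowed. Computing in a nonabelian simple group goes back to Maurer and Rhodes [14] and Barrington [15]. Randomizing the factors of a group product is due to Kilian [16]. Storing an arbitrary function in the parity of no-signaling outputs is standard [17]. The link between correlations and operators that are nonnegative on product states is studied in [18].

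## 4 Uncertainty sets of bounded degree in each coordinate

### 4.1 Complexity of the DRO

**Theorem 4.1.** *There is an absolute constant $D$ such that, for every fixed rational $\varepsilon>0$, EVAL is EXP-complete for $\mathcal V=\mathcal T_2$ and losses of degree at most $D$. This holds even with coefficients in unary.*

**Corollary 4.2.** *For the problem of Theorem 4.1, the following hold.*

(i) *There is $c>0$ such that no deterministic algorithm solves it in time $O(2^{s^c})$ on inputs of length $s$.*

(ii) *Unless $\mathrm{EXP}=\mathrm{PSPACE}$, it has no polynomial-time reduction to polynomial optimization, or to min–max polynomial optimization, over semialgebraic sets.*

The proofs of all results are collected in Appendix A.

*Remark 1.* The hardness proof applies to every set of nonnegative densities in $\mathcal T_2$ that contains $\mathfrak D^+$. In particular, it applies to the ball around any data-driven estimate $\widehat f_N$ whose radius is at least $\|\widehat f_N-2^{-n}\|_2+\varepsilon$.

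### 4.2 Comparison with neighboring uncertainty sets

By Remark 1, hardness persists when the ball constraint is removed. The next statement, which follows readily from known results, shows what happens for nearby families.

**Proposition 4.3.** *Remove the ball constraint, and consider losses with unary coefficients and degree at most $D'$, where $D'\ge4$ is fixed. As a promise problem, EVAL is*

(i) *NP-complete over all probability densities on $S$;*

(ii) *NP-complete over the nonnegative densities in $\mathcal T_1$;*

(iii) *QMA-complete over the sum-of-squares densities in $\mathcal T_2$.*

## 5 Uncertainty sets of bounded total degree

### 5.1 Complexity of the DRO

We now add nonnegativity to the model of [1, Section 4]. The degree is part of the input, since it must grow if the approximation error of the density estimate is to vanish.

**Theorem 5.1.** *There is an absolute constant $\kappa$ such that, for every fixed rational $\varepsilon>0$, EVAL is EXP-complete for $\mathcal V=\mathbb R[z]_d$ and $\kappa$-local losses with binary coefficients. Here $d$ and the degree of the loss are part of the input.*

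For fixed $d$, the next proposition gives a reformulation of polynomial size, so the conclusion of [1] survives nonnegativity in that case.

**Proposition 5.2.** *Let $K=\dim\mathcal V$, let $h\in\mathbb R[x,z]$, and let $X$ be basic closed semialgebraic. Then (DRO) is equivalent to a polynomial optimization problem with $K(n+1)+1$ additional variables.*

### 5.2 Small uncertainty sets

The uniform density has norm $2^{-n/2}$, so a fixed radius is large in relative terms. At exponential accuracy, hardness also holds for very small balls around a center that vanishes on a facet.

**Theorem 5.3.** *Fix an integer $k\ge1$. Let $\widehat f=2^{-n}(1+z_1)$ and $\varepsilon=2^{-n^k}$. With binary coefficients, EVAL is EXP-hard for $\mathcal T_2$ with losses of degree at most $D+2$. It is also EXP-hard for $\mathbb R[z]_d$ with $(\kappa+1)$-local losses and $d$ part of the input.*

## 6 Application to no-signaling correlations

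Consider $b$ parties. Party $j$ receives a setting $x_j\in\{1,2\}$ and returns an outcome $a_j\in\{\pm1\}$. A family of distributions $P(a\mid x)$ is *no-signaling* if the joint law of the outcomes of any set of parties depends only on their own settings.

A *test* specifies some parties, their settings, and a set of forbidden outcome patterns. For a list of tests, let $\mathcal E(P)$ be the sum of their failure probabilities. The following theorem is the source of all our EXP-hardness results.

**Theorem 6.1.** *There is an absolute constant $\kappa_0$ for which the following problem is EXP-complete. Given a list of tests, each on at most $\kappa_0$ parties, and an integer $1/\delta$ in unary, decide whether*

(i) *some no-signaling $P$ has $\mathcal E(P)=0$, or*

(ii) *every no-signaling $P$ has $\mathcal E(P)\ge\delta$.*

Thus the no-signaling value of a few-party Bell expression is EXP-hard to approximate to inverse-polynomial accuracy.

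The proof stores an exponentially long table in a short string of random group elements. The settings spell an address, and the product of the elements is the table entry. Each element alone is uniform, so local tests cannot read an entry. They can, however, check that rewriting two neighboring elements preserves their product. A sequence of such rewritings follows a Turing machine and certifies an equation among table entries. Lemma A.3 then transfers the construction to polynomial densities.

## 7 Discussion

We determined the complexity of worst-case expectations over nonnegative polynomial densities in growing dimension. Relaxing to signed densities [1] or restricting to sums of squares [2] thus changes the complexity class: provably in the first case, and unless $\mathrm{QMA}=\mathrm{EXP}$ in the second.

Three questions remain open. Our constant $D$ is large, and we do not know whether quartic losses suffice. For total degree and for small balls, we prove hardness only at exponential accuracy, and the inverse-polynomial regime is unresolved. Finally, we do not know whether Theorem 4.1 persists when the permitted error is a constant fraction of $|h|_1$.

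## A Proofs

Let $G=A_5$, and fix an EXP-complete language $\mathcal L$. The main reduction uses two published results.

**Fact 1** ([11]). *The language $\mathcal L$ has a one-round proof system with polynomially many provers and a probabilistic polynomial-time verifier, with the following properties. If $I\in\mathcal L$, some deterministic provers are accepted with probability one. If $I\notin\mathcal L$, every no-signaling strategy is accepted with probability at most $1/2$.*

Here no-signaling means that the joint law of the answers of any set of provers depends only on their queries.

**Fact 2** ([14]). *Every function $G^2\to G$ can be written as a product of copies of its arguments and constants from $G$.*

### A.1 Equations over a group

**Lemma A.1.** *From an instance $I$, one can construct in polynomial time address maps $a_1,\dots,a_R:\{0,1\}^m\to\{0,1\}^m$ and $M$ equations over $G$,*

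$$y_{j_1}\cdots y_{j_k}=c_e(\omega),\qquad k\le3,\quad j_1<\dots<j_k,\quad\omega\in\{0,1\}^m .$$

*The maps $a_j$ and $c_e$ are given by circuits. Distinct equations $e$ have distinct index sets, and $a_{j_k}(\omega)=\omega$ in each equation. Moreover:*

(i) *If $I\in\mathcal L$, there are tables $V_j:\{0,1\}^m\to G$ such that $y_j=V_j(a_j(\omega))$ satisfies all equations for every $\omega$.*

(ii) *Let $I\notin\mathcal L$. Suppose each tuple of $R$ addresses is assigned a random vector $y\in G^R$, and the law of every subvector depends only on its own addresses. Then for some $\omega$, the vector at addresses $(a_j(\omega))_j$ fails the system with probability at least $1/2$.*

*Proof.* Let $\omega$ be the random string of the verifier in Fact 1. Pad it and all queries to a common length $m$. Introduce one unknown for each answer bit, whose address is the query to the corresponding prover. All later unknowns have address $\omega$.

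Fix maps $\mathrm{enc}:\{0,1\}\to G$ and $\mathrm{dec}:G\to\{0,1\}$ with $\mathrm{dec}\circ\mathrm{enc}=\mathrm{id}$. Write the verifier's decision as a NAND circuit in $\omega$ and the answers. Apply Fact 2 to

$$(y,y')\mapsto\mathrm{enc}(\mathrm{NAND}(\mathrm{dec}\,y,\mathrm{dec}\,y')).$$

This gives a program of polynomial length with instructions $y_j=c(\omega)$ and $y_j=y_iy_{i'}$, where $i,i'<j$. For arbitrary values of the answer unknowns, its last value encodes the verifier's decision on the decoded answers. We may assume that the last instruction is a product.

For each product instruction, insert new unknowns $t',t$, in this order, just before $y_j$. Replace the instruction by

$$y_{i'}t'=1,\qquad y_it=1,\qquad t'\,t\,y_j=1 .$$

Finally add $y_R=\mathrm{enc}(1)$. The equations now have the stated form.

For (i), encode the honest answers and run the program. For (ii), decoding the answer unknowns defines a no-signaling strategy, which is accepted whenever all equations hold. ∎

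### A.2 Checking the equations locally

Consider a finite set of $G$-valued variables with a symmetric *conflict* relation. A *context* is a set of variables no two of which conflict. A *consistent family* assigns a probability law on $G^C$ to each context $C$, so that the law of a subcontext is the corresponding marginal.

**Lemma A.2.** *From $I$, one can construct in polynomial time a set of variables, a conflict relation, a list of constraints, and an integer $1/\delta\le\mathrm{poly}(|I|)$. Each variable has between $1$ and $O(1)$ conflicts. Each constraint concerns a context of at most three variables. Moreover:*

(i) *If $I\in\mathcal L$, some consistent family satisfies every constraint with probability one.*

(ii) *If $I\notin\mathcal L$, the violation probabilities of every consistent family sum to at least $\delta$.*

*Proof.* **The machine.** Take a tape of $L\ge3$ cells. It begins with $R$ blocks of length $m$, and each remaining cell is a block by itself. For an equation $e$ and a string $\omega$, define $w(e,\omega)\in\{0,1,\bot\}^L$ as follows. Block $j$ holds $a_j(\omega)$ if $y_j$ occurs in $e$. All other cells hold $\bot$. Both $e$ and $\omega$ can be read from this word.

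For suitable polynomials $L$ and $T$, there is therefore a deterministic one-tape machine with the following properties.

- Its states and alphabets do not depend on $I$. It has a read-only track holding a word $w\in\{0,1,\bot\}^L$, and a work track. A further read-only track holds $I$ and position markers. This last track is fixed, so we treat it as making the transitions depend on the cell.
- It starts in state $q_0$ at cell $L$ and first clears the work track, whatever that track contains.
- If $w=w(e,\omega)$, it reaches the halting state $\mathrm{acc}_c$, with $c=c_e(\omega)$, within $T$ steps. On other words it reaches no state $\mathrm{acc}_c$.
- Every transition moves the head to an adjacent cell of the tape. The states $\mathrm{acc}_c$ can be entered only at cell $1$.

**The graph.** Form a directed multigraph with vertex layers $0,\dots,L$. Each layer has four vertices, labeled $\mathsf g,\mathsf u,\mathsf l,\mathsf r$, except that in layers $0$ and $L$ all four labels name a single vertex. The vertices labeled $\mathsf g$, including these two, are called *ground*.

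For a cell $i$ and $a\in\{0,1,\bot\}$, put $\mathrm{in}_i(a)=\mathsf g$ if $a=\bot$ or $i$ is first in its block, and $\mathrm{in}_i(a)=\mathsf u$ otherwise. Define $\mathrm{out}_i(a)$ in the same way, with "last" in place of "first".

The edges from layer $i-1$ to layer $i$ are the *letters at cell $i$*. In the table, $s$ is a work symbol, $q$ is a nonaccepting state, and $c\in G$.

| Letter | From | To | Meaning |
|---|---|---|---|
| $U(a)$ | $\mathrm{in}_i(a)$ | $\mathrm{out}_i(a)$ | unread cell |
| $O(a)$ | $\mathsf l$ | $\mathrm{out}_i(a)$ | head during an opening sweep |
| $\mathit{Lf}(a,s)$ | $\mathsf l$ | $\mathsf l$ | cell left of the head |
| $H(a,s,q)$ | $\mathsf l$ | $\mathsf r$ | head of the machine |
| $\mathit{Rt}(a,s)$ | $\mathsf r$ | $\mathsf r$ | cell right of the head |
| $E(c)$ | $\mathsf g$ | $\mathsf r$ | head during an erasing sweep |

Let $\square$ be the blank work symbol. We make three identifications, all of which respect endpoints:

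- at cell $1$, $O(a)$ means $U(a)$;
- at cell $1$, $H(a,s,\mathrm{acc}_c)$ means $E(c)$;
- at cell $L$, $O(a)$ means $H(a,\square,q_0)$.

A *square* at cells $i,i+1$ is one of the following pairs of two-letter paths, called its *sides*.

1. $O(a)\,U(a')\Rightarrow\mathit{Lf}(a,\square)\,O(a')$, whenever the first side is a path.
2. $H(a,s,q)\,\mathit{Rt}(a',t)\Rightarrow\mathit{Lf}(a,s')\,H(a',t,q')$ or $\mathit{Lf}(a,s)\,H(a',t,q)\Rightarrow H(a,s,q')\,\mathit{Rt}(a',t')$, whenever this is a transition of the machine.
3. $E(c)\,\mathit{Rt}(a,s)\Rightarrow U(\bot)\,E(c)$.

The two sides of a square have the same endpoints. Their middle vertices are distinct, and at most one of these is ground.

**The variables and constraints.** There is a variable $Y_\alpha$ for each letter and a variable $Y_\sigma$ for each square. Two distinct variables conflict if they occupy a common cell, unless one is a square and the other is one of its four letters. Each variable thus has between $1$ and $O(1)$ conflicts. The constraints are

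$$Y_\sigma=Y_\alpha Y_\beta\ \text{ for each side }\alpha\beta\text{ of }\sigma,\qquad Y_{U(\bot)}=1\ \text{ at every cell},\qquad Y_{E(c)}=c\ \text{ at cell }L .$$

Set $1/\delta=2M(2T+6L)$.

**Proof of (ii).** Suppose the violation probabilities sum to $\eta$. Fix $e$ and $\omega$, and put $w=w(e,\omega)$ and $c=c_e(\omega)$. A path $\pi$ from layer $0$ to layer $L$ is a context. Let $p(\pi)$ be the probability that the ordered product of its variables differs from $c$.

Suppose $\pi'$ arises from $\pi$ by exchanging the sides of a square $\sigma$. Both $\pi\cup\{\sigma\}$ and $\pi'\cup\{\sigma\}$ are contexts. In either one, substituting $Y_\sigma$ for the two letters of the side changes the product with probability at most $\eta$. The substituted product involves only a common subcontext. Hence $|p(\pi)-p(\pi')|\le2\eta$.

The path $U(w_1)\cdots U(w_L)$ becomes the starting configuration after $L-1$ squares of type 1. It becomes $E(c)\mathit{Rt}\cdots\mathit{Rt}$ after at most $T$ squares of type 2, and $U(\bot)\cdots U(\bot)E(c)$ after $L-1$ squares of type 3. The last path has $p\le L\eta$. So the first has $p\le(2T+5L)\eta$.

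Define $y_j$ at an address in $\{0,1\}^m$ as the product of the variables of the $U$-letters spelling that address in block $j$. By consistency, these random vectors satisfy the hypothesis of Lemma A.1(ii). Discarding the letters $U(\bot)$ from the first path costs at most a further $L\eta$. Thus each equation fails with probability at most $(2T+6L)\eta$, for every $\omega$. A union bound and Lemma A.1(ii) give $\eta\ge\delta$.

**Proof of (i): values of paths.** Take the tables of Lemma A.1(i). Put $V_j=1$ on words containing $\bot$, and $V_j\equiv1$ for $j>R$.

A path $\pi$ without $E$-letters carries a symbol from $\{0,1,\bot\}$ in each of its cells. Let $\mathrm{prod}(\pi)$ be the ordered product of the table entries for the blocks that $\pi$ covers completely.

A *segment* is a directed path between ground vertices with no ground vertex in its interior. In layers $1,\dots,L-1$, only $\mathit{Lf}$-letters enter $\mathsf l$, only $\mathit{Rt}$-letters leave $\mathsf r$, and only $U$-letters leave $\mathsf u$. In particular, a segment containing an $H$-letter is a complete machine configuration, though possibly an unreachable one. For a segment $\pi$, define

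$$\mathrm{val}(\pi)=\begin{cases}c&\text{if $\pi$ begins with $E(c)$,}\\ c&\text{if $\pi$ is a configuration from which the machine reaches $\mathrm{acc}_c$,}\\ \mathrm{prod}(\pi)&\text{otherwise.}\end{cases}$$

Extend $\mathrm{val}$ multiplicatively to all directed paths between ground vertices.

On such a path without $H$- or $E$-letters, $\mathrm{val}=\mathrm{prod}$. Indeed, an interior ground vertex that lies strictly inside a block is followed by $U(\bot)$. That block therefore contributes $1$ whether or not the path is split there.

We claim that *exchanging the sides of a square does not change $\mathrm{val}$.* By multiplicativity, it suffices to consider the shortest subpath between ground vertices that contains the side.

- *Type 1.* The subpath starts in layer $0$, with $\mathit{Lf}$-letters before the square and $U$-letters after it. If $i+1<L$, both versions carry the same symbols and contain no $H$- or $E$-letter, so their values agree. If $i+1=L$, the first version has value $\mathrm{prod}$, and the second is a starting configuration on some word $w$. If the machine does not accept, the second value is also $\mathrm{prod}$. If it reaches $\mathrm{acc}_c$, then $w=w(e,\omega)$ and $\mathrm{prod}=c$ by Lemma A.1(i).
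- *Type 2.* The two versions are consecutive configurations of a deterministic machine. Either both lead to the same $\mathrm{acc}_c$, or neither accepts and they carry the same word.
- *Type 3.* The values are $c$ and $1\cdot c$.

This proves the claim.

**Proof of (i): the distributions.** For a context $C$, let $\bar C$ be the subgraph formed by its letters and by all four letters of each of its squares. Call an assignment of group elements $g_\alpha$ to the letters of $\bar C$ *admissible* if

- the two sides of each square in $C$ have equal products, and
- every directed path in $\bar C$ between ground vertices has product $\mathrm{val}$.

Let $\mathcal G$ be the group of maps $\gamma$ from all vertices to $G$ that equal $1$ on ground vertices. It acts on admissible assignments by

$$g_\alpha\mapsto\gamma(\mathrm{tail}\,\alpha)^{-1}\,g_\alpha\,\gamma(\mathrm{head}\,\alpha).$$

We show that the admissible assignments form exactly one orbit.

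By the conflict rule, each connected component of $\bar C$ is a chain of single letters and squares joined end to end. In each square choose one side, taking the side with a ground middle vertex if there is one. This gives a directed path, the *spine*, which contains every ground vertex of the component.

For existence, assign the spine so that each of its segments has product $\mathrm{val}$. Then give the other side of each square the same product as the chosen side. Any directed path between ground vertices differs from a subpath of the spine by exchanges of sides. By the claim, the assignment is admissible.

For transitivity, take two admissible assignments. Put $\gamma=1$ at a ground vertex of the spine, or at any of its vertices if none is ground. Determine $\gamma$ successively along the spine, in both directions, so that it maps the first assignment to the second. The two assignments have equal products on segments, so $\gamma=1$ at every ground vertex. Each remaining vertex is the nonground middle of a side off the spine. Choose $\gamma$ there to match the first letter of that side. The second letter then matches because the two sides have equal products.

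Now draw an admissible assignment uniformly. Set $Y_\alpha=g_\alpha$, and let $Y_\sigma$ be the product along either side of $\sigma$. This defines the law on $C$. It can be generated by applying a uniform element of $\mathcal G$ to any one admissible assignment. For $C'\subseteq C$, restriction to $\bar C'$ preserves admissibility and commutes with $\mathcal G$. The family is therefore consistent.

The square constraints hold by construction. The other constraints hold because $U(\bot)$, and $E(c)$ at cell $L$, are one-letter segments with values $1$ and $c$. ∎

*Proof of Theorem 6.1.* The minimum of $\mathcal E$ is the value of a linear program of exponential size, which gives membership in EXP.

For hardness, take the system of Lemma A.2. Encode elements of $G$ by six signs, and decode unused strings as $1$. For each conflicting pair $\{v,v'\}$ and each $k,k'\in\{1,\dots,6\}$, create a party whose two settings are named $(v,k)$ and $(v',k')$.

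Given settings for all parties, call $(v,k)$ *exposed* if every party that has this setting uses it. Its value is then the product of the outcomes of those parties. The variables having at least one exposed sign form a context. Conversely, all signs of all variables in a context can be exposed together.

For each constraint, create the test that exposes its variables and forbids the outcomes whose decoded values violate it. Each test involves $O(1)$ parties.

A no-signaling $P$ defines a consistent family by exposing and decoding. Hence $\mathcal E(P)\ge\delta$ if $I\notin\mathcal L$.

If $I\in\mathcal L$, take the family of Lemma A.2(i). Given the settings, sample the variables having an exposed sign. Then draw the outcomes uniformly, subject to each exposed sign having its sampled value. These conditions involve disjoint groups of parties.

In the marginal on a set $A$ of parties, only the conditions whose groups lie entirely in $A$ remain. Which conditions these are depends only on the settings in $A$. By consistency, so does the joint law of their values. Thus $P$ is no-signaling, and $\mathcal E(P)=0$. ∎

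### A.3 From correlations to densities

Write $\mathbb E$ for expectation under the uniform distribution on the relevant cube. We represent a density $f$ by its ratio $p$ to the uniform density, so that $\int hf=\mathbb E[hp]$.

A *site* is either one coordinate $z$ or a pair of coordinates $(z,z')$. Attach to it the following functions.

| Site | $\theta$ | $u$ | $u\cos\theta$ | $u\sin\theta$ | $k_c$ | $k_s$ |
|---|---|---|---|---|---|---|
| single | $2\arctan(\sqrt3z)$ | $\frac{1+3z^2}2$ | $\frac{1-3z^2}2$ | $\sqrt3z$ | $\frac{7-15z^2}2$ | $\sqrt3z$ |
| pair | $2\arg(z+\mathrm iz')$ | $\frac{3(z^2+z'^2)}2$ | $\frac{3(z^2-z'^2)}2$ | $3zz'$ | $\frac{15(z^2-z'^2)}4$ | $3zz'$ |

The functions $u$, $u\cos\theta$, $u\sin\theta$ span the polynomials of degree at most two in the first case, and the quadratic forms in the second. In both cases, the range of $\theta$ on $\{u>0\}$ contains $[-2\pi/3,2\pi/3]$. Using $\mathbb Ez^2=1/3$ and $\mathbb Ez^4=1/5$, one checks that $p=u(\alpha+\beta\cos\theta+\gamma\sin\theta)$ satisfies

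$$\mathbb Ep=\alpha,\qquad\mathbb E[k_cp]=\beta,\qquad\mathbb E[k_sp]=\gamma.\tag{1}$$

For $N$ sites of one kind, let $\mathcal W$ be the tensor product of these three-dimensional spaces. Its elements have the form

$$p=F(\theta_1,\dots,\theta_N)\prod_{i}u_i,$$

where $F$ is a trigonometric polynomial of degree at most one in each angle. Call $p\in\mathcal W$ *normalized* if $p\ge0$ on the cube and $\mathbb Ep=1$.

**Lemma A.3.** *Take an instance of Theorem 6.1 with $b$ parties, and $N=4b$ sites of either kind. One can compute in polynomial time an integer polynomial $h_0$ of degree at most $8\kappa_0$, with $|h_0|_1$ polynomially bounded, such that:*

(i) *in case (i) of Theorem 6.1, some normalized $p\in\mathcal W$ has $\mathbb E[h_0p]\ge1$ and $p\le2^{8b}$ on the cube;*

(ii) *in case (ii), every normalized $p\in\mathcal W$ has $\mathbb E[h_0p]\le-1$.*

*Proof.* Give each party four sites. Put $\phi_1=3\pi/8$ and $\phi_2=5\pi/8$. The *nodes* for setting $x$ are the sixteen angle vectors $(\phi_x-\pi t_i)_{i=1}^4$ with $t\in\{0,1\}^4$. The *sign* of a node is $(-1)^{t_1+\dots+t_4}$. All these angles lie in $[-2\pi/3,2\pi/3]$.

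Let $p$ be normalized. Define $P_p(a\mid x)$ as $16^{-b}$ times the sum of $F$ over all choices of one node per party, with settings $x$ and signs $a$. These numbers are nonnegative. Averaging over the two values $\phi,\phi-\pi$ of one angle extracts the constant term in that angle, whatever $\phi$ is. Since the constant term of $F$ is $1$, it follows that $P_p$ is a no-signaling family of probability distributions.

For a no-signaling $P$ and $y\in\{0,1,2\}^b$, let $\widehat P(y)$ be the expectation of $\prod_{j:y_j\ne0}a_j$ when those parties use the settings $y_j$. Expanding the tests gives

$$\mathcal E(P)=\sum_yc_y\widehat P(y).$$

This sum has polynomially many terms, its coefficients are polynomially bounded, and each $y$ in it has at most $\kappa_0$ nonzero entries.

Half the difference of the values of $\alpha+\beta\cos\theta+\gamma\sin\theta$ at $\phi$ and $\phi-\pi$ is $\beta\cos\phi+\gamma\sin\phi$. By (1), we obtain

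$$\mathcal E(P_p)=\mathbb E[\tilde hp],\qquad\tilde h=\sum_yc_y\prod_{j:y_j\ne0}\ \prod_{i=1}^4\big(k_c^{(j,i)}\cos\phi_{y_j}+k_s^{(j,i)}\sin\phi_{y_j}\big),\tag{2}$$

where $(j,i)$ denotes site $i$ of party $j$.

Next we show that every no-signaling $P$ equals $P_p$ for some normalized $p$. For the four angles of a party, put

$$A=\theta_1+\theta_2-\tfrac{3\pi}4,\quad B=\theta_3+\theta_4-\tfrac{3\pi}4,\qquad\psi_0=1,\quad\psi_1=\cos A\cos B,\quad\psi_2=\sin A\sin B .$$

By Cauchy–Schwarz, $|\psi_1|+|\psi_2|\le1$. At a node of sign $a$, the pair $(\psi_1,\psi_2)$ equals $(a,0)$ for setting $1$ and $(0,a)$ for setting $2$. Define

$$F=\sum_y\widehat P(y)\prod_{j=1}^b\psi^{(j)}_{y_j}.$$

This function has degree at most one in each angle and constant term $1$. It is affine in each pair $(\psi^{(j)}_1,\psi^{(j)}_2)$. When every pair is at a vertex of the unit $\ell_1$-ball, Fourier inversion gives $F=2^bP(a\mid x)$ for the corresponding $a$ and $x$. Hence $0\le F\le2^b$ everywhere.

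Thus $p=F\prod_i u_i$ is normalized, and $p\le2^b3^{4b}\le2^{8b}$. Each party has eight nodes of each sign, so $P_p=16^{-b}8^b2^bP=P$.

Finally, let $\tilde h$ have $J$ monomials. Obtain $h_0$ by rounding each coefficient of $(J+2)(1-2\tilde h/\delta)$ to an integer, with error at most $1$. Rounding changes any expectation by at most $J+1$. Both claims now follow from (2). ∎

### A.4 Proofs of the results in Sections 4 and 5

*Proof of Theorem 4.1.* Use Lemma A.3 with single sites, so that $\mathcal W=\mathcal T_2$. Add coordinates that do not occur in $h_0$, until $2^{8b-n/2}\le\varepsilon$.

In case (i), the density $f=2^{-n}p$ satisfies $\|f-\widehat f\|_2\le\|f\|_2\le\varepsilon$, so $W(h_0)\ge1$. In case (ii), integrating any nonnegative density in $\mathcal T_2$ over the added coordinates gives a normalized element of $\mathcal W$. Its expected loss is at most $-1$, whether or not it lies in the ball. This proves hardness with $D=8\kappa_0$, and also Remark 1.

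We prove membership for both choices of $\mathcal V$ and for binary coefficients. The space $\mathcal V$ has dimension $2^{\mathrm{poly}(s)}$. By the Legendre expansion, $p=2^nf$ has Lipschitz constant $2^{\mathrm{poly}(s)}$ for every $f$ in the ball.

Put $\eta=1/(2|h|_1+2)$. Impose nonnegativity only on a grid of $2^{\mathrm{poly}(s)}$ points, fine enough to force $p\ge-\eta$ on $S$. Let $W'\ge W(h)$ be the resulting optimum. If $p$ is feasible for this relaxation, then $(p+\eta)/(1+\eta)$ represents an element of $\mathfrak D^+$. Hence $W(h)\le0$ implies $W'\le\eta|h|_1<1/2$.

The relaxation is a convex program of exponential size. Within the hyperplane $\int f=1$, its feasible set contains a ball of radius $2^{-\mathrm{poly}(s)}$ around $\widehat f$. The ellipsoid method therefore distinguishes $W'\ge1$ from $W'<1/2$ in exponential time. ∎

*Proof of Corollary 4.2.* By the time hierarchy theorem, some language in EXP is not decidable in time $O(2^t)$ on inputs of length $t$. Its reduction to EVAL has output length $O(t^k)$ for some $k$. Taking $c=1/(2k)$ proves (i). Part (ii) holds because sentences over the reals with a fixed number of quantifier blocks are decidable in PSPACE [19]. ∎

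*Proof of Proposition 4.3.* (i) The supremum is $\max_Sh$. If it is at least $1$, a rational point of polynomial length has $h>0$, which gives membership. For hardness, the loss $\sum_{ij}(1-z_iz_j)-2(t-1)$, summed over the edges of a graph, decides whether the graph has a cut of size at least $t$.

(ii) By multilinear interpolation, these densities are the mixtures of the densities $2^{-n}\prod_i(1+a_iz_i)$ with $a\in\{\pm1\}^n$. The vector $a$ serves as a witness. The coordinates are then independent with means $a_i/3$, so the loss in (i), with $9z_iz_j$ in place of $z_iz_j$, gives hardness.

(iii) A sum of squares in $\mathcal T_2$ is a sum of squares of elements of $\mathcal T_1$. Identify the orthonormal functions $1,\sqrt3z$ with the basis of a qubit. Then $W(h)$ is the largest eigenvalue of multiplication by $h$, compressed to $\mathcal T_1$. This is a real local Hamiltonian of polynomial norm, so the problem is in QMA [9].

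The single-site functions $k_s$ and $k_c$ compress to the Pauli matrices $X$ and $Z$. Approximating the extreme eigenvalue of a weighted sum of terms $X_i,Z_i,X_iX_j,Z_iZ_j$ to inverse-polynomial accuracy is QMA-hard [10]. Shifting, scaling and rounding as in Lemma A.3 completes the reduction. ∎

*Proof of Theorem 5.1.* Membership was proved with Theorem 4.1. For hardness, use Lemma A.3 with $N$ pair sites $(z_i,z_i')$, and put $d=2N$.

Let $P_j$ be the Legendre polynomials, normalized by $P_j(1)=1$. The polynomial $\rho(t)=\sum_{j\le d}(2j+1)P_j(0)P_j(t)$ satisfies $\mathbb E[\rho q]=q(0)$ for every univariate $q$ of degree at most $d$. Define

$$h=h_0-\Lambda\sum_{i=1}^N\rho(z_i)\rho(z_i'),$$

where the positive integer $\Lambda$ clears all denominators and is specified below. This loss is $8\kappa_0$-local. Add unused coordinates as in Theorem 4.1.

Elements of $\mathcal W$ have total degree $d$ and vanish when any pair is zero. The penalty therefore vanishes on them, and $W(h)\ge1$ in case (i).

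Consider case (ii), and integrate out the unused coordinates. Every polynomial $q$ of degree at most $d$ in the remaining $d$ variables satisfies

$$|q|_1\le\Gamma\,\mathbb E|q|,\qquad\Gamma=36^d.\tag{3}$$

Indeed, $q$ has at most $4^d$ Legendre coefficients, each is at most $3^d\,\mathbb E|q|$ in absolute value, and $|P_j|_1\le3^j$.

Put $\eta=|h_0|_1/\Lambda$ and $\gamma=3N\Gamma^2\sqrt\eta$. Choose $\Lambda$, with polynomially many bits, so that $2\gamma(1+|h_0|_1)<1$. In particular, $\eta<1$.

Suppose that $p\ge0$ has degree at most $d$, with $\mathbb Ep=1$ and $\mathbb E[hp]>0$. Each penalty term has nonnegative expectation against $p$. Hence $\mathbb E[h_0p]>0$, and $\mathbb E[\rho(z_i)\rho(z_i')p]\le\eta$ for every $i$.

Fix $i$, and write $p=p_0+p_1+\cdots$ according to the degree in pair $i$. Then $p_0\ge0$ and $\mathbb Ep_0\le\eta$. By (3), $|p_0|_1\le\Gamma\eta$ and $|p|_1\le\Gamma$. Scaling pair $i$ by $\pm\sqrt\eta$ gives, on the cube,

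$$0\le\Gamma\eta\pm\sqrt\eta\,p_1+\Gamma\eta .$$

Thus $|p_1|\le2\Gamma\sqrt\eta$ pointwise, and $|p_1|_1\le2\Gamma^2\sqrt\eta$ by (3).

Let $p^*\in\mathcal W$ collect the monomials of $p$ that have degree exactly two in every pair. Since $\deg p\le2N$, every other monomial has degree at most one in some pair. Hence $|p-p^*|_1\le\gamma$.

Put $p'=p^*+\gamma\prod_iu_i$. On the product of the unit circles, $p^*\ge-\gamma$ and $\prod_iu_i\ge1$. So $p'\ge0$ there, and everywhere by homogeneity in each pair. Moreover, $\mathbb E|p-p'|\le2\gamma$. Applying Lemma A.3(ii) to $p'/\mathbb Ep'$ yields

$$\mathbb E[h_0p]\le-(1-2\gamma)+2\gamma|h_0|_1<0,$$

a contradiction. Every nonnegative density of degree at most $d$ therefore has expected loss at most $0$. ∎

*Proof of Proposition 5.2.* Let $\pi_1,\dots,\pi_{K-1}$ be an orthonormal basis of the polynomials in $\mathcal V$ with zero integral. The uniform density is strictly positive on $S$, so Slater's condition holds. We may therefore dualize the constraint $f\ge0$ with no duality gap, and the dual optimum is attained at a nonnegative measure on $S$. By Carathéodory's theorem, $K$ atoms suffice. Maximizing over the signed ball gives

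$$W(h)=\min_{\lambda_j\ge0,\ \zeta_j\in S}\ \int h\widehat f+2^{-n}\sum_{j=1}^K\lambda_j+\varepsilon\Big(\sum_{i=1}^{K-1}\Big(\int h\pi_i+\sum_{j=1}^K\lambda_j\pi_i(\zeta_j)\Big)^2\Big)^{1/2}.$$

The integrals are polynomials in $x$, and one epigraph variable removes the square root. ∎

*Proof of Theorem 5.3.* Take a loss $h$ constructed for Theorem 4.1 or Theorem 5.1, and add a new coordinate $z_1$. Let $\rho_-$ be the univariate polynomial of degree $2$, respectively $d$, that satisfies $\mathbb E[\rho_-q]=q(-1)$ for all $q$ of at most that degree. Put $h'=\Lambda'\rho_-(z_1)h$, where the positive integer $\Lambda'$ clears denominators. Then

$$\mathbb E[h'p]=\Lambda'\,\mathbb E[h\,p(-1,\cdot)].$$

In case (ii), the slice $p(-1,\cdot)$ is a nonnegative multiple of a density covered by the earlier proofs, whose bounds did not use the ball. Hence $W(h')\le0$.

In case (i), let $f^*$ be the earlier witness, extended uniformly in $z_1$. The center vanishes at $z_1=-1$, so its expected loss is $0$. The density $\widehat f+(f^*-\widehat f)/\Lambda'$ therefore has expected loss at least $1$. It lies in the ball as soon as $\Lambda'\ge2^{n^k}(2^{8b}+2)$, and such a $\Lambda'$ has polynomially many bits. ∎
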